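# A Short Convergence Proof for the Customized Augmented Lagrangian Method in Block-Structured Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Pu, Gao and Wen solve block-structured binary programs by an augmented Lagrangian method whose inner loop is block coordinate descent. Their main convergence theorem says that this loop reaches a stationary point within an explicit number of iterations. Their proof uses Lipschitz estimates, semi-algebraicity and the Kurdyka–Łojasiewicz convergence theory. We derive the whole theorem from one inequality between real numbers, without derivatives, limits or outside results. The argument doubles the admissible range of step sizes and improves the iteration bound. It also gives a second bound that depends only on the initial gradient and the descent constant. We add direct proofs of strong duality and of a corrected convergence theorem for the outer loop.

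**Index Terms:** Binary optimization, augmented Lagrangian, block coordinate descent, finite termination, Hamming distance

## 1 Introduction

We study the binary program

$$
\min\ c^\top x\quad\text{s.t.}\quad Ax\le b,\qquad x=(x_1;\dots;x_p)\in\mathcal X:=\mathcal X_1\times\dots\times\mathcal X_p, \tag{1}
$$

where $\mathcal X_j\subseteq\{0,1\}^{n_j}$, $n=\sum_j n_j$, $A=(A_1\ \cdots\ A_p)\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. The program is assumed feasible, with optimal value $f^{\rm IP}$.

Wang et al. [1] treat (1) by an augmented Lagrangian method (ALM), and they minimize the augmented Lagrangian (AL) function $L$ by block coordinate descent (BCD). Let $\rho$ be the penalty parameter, $\kappa=\rho\|A\|_2^2$ and $C=\max_{x\in\mathcal X}\|\nabla_xL\|$. Their main convergence result, [1, Theorem 4.2], concerns proximal linear BCD with step size $0<\tau<1/(2\kappa)$. It states that

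$$
\frac\kappa2\|x^{t+1}-x^t\|^2\le L(x^t)-L(x^{t+1}), \tag{2}
$$

and that the method reaches a $\tau$-stationary point in at most

$$
\left\lceil\frac{2C\sqrt n+\kappa n}{\kappa}\right\rceil \tag{3}
$$

iterations. Our purpose is to give a simpler proof of this theorem.

### 1.1 Related Work

The proof in [1] has four stages. It shows that $\nabla L$ is Lipschitz and deduces a quadratic upper bound from the convexity of an auxiliary function. It then derives sufficient decrease. Next it checks the Kurdyka–Łojasiewicz (KL) property and blockwise Lipschitz conditions, so that the theorem of Bolte, Sabach and Teboulle [2] supplies a limit. Finally it counts the steps taken to reach that limit.

Counting discrete moves against the decrease of an energy is an old idea, familiar from threshold networks [3]. Besides the last stage of [1], the closest uses we know are by Yuan, Shen and Zheng [4, Theorem 5] for a randomized proximal block method, and by Yang [5] for $L_1$-norm PCA. Xiong et al. [6] and Li and Zhou [7] prove finite termination of other binary first-order methods under smoothness assumptions. We use this counting idea too, along with the standard comparison of a proximal step with the option of not moving [2].

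Exactness of a large penalty for binary programs is classical [8]. For exact AL duality in integer programming, see Boland and Eberhard [9] and Feizollahi, Ahmed and Sun [10]. The outer-loop analysis in [1] relies on Sun, Sun and Yin [11] and on standard subgradient theory (see [12]). Burachik, Iusem and Melo [13] prove convergence under simple step-size rules for a related method based on the sharp Lagrangian.

### 1.2 Contributions

(i) We prove [1, Theorem 4.2] in full from the scalar inequality (9) below. Its upper half says that each changed bit lowers $L$ by at least $\sigma=\frac1{2\tau}-\frac\kappa2$. Its lower half says that $N$ bit changes lower $L$ by at most $\|\nabla L(x^0)\|\sqrt{\min\{n,N\}}$. Comparing these two statements finishes the proof.

(ii) The same lines prove more. They allow every $\tau<1/\kappa$, remove the term $\kappa n$ from (3), and count individual bit changes. They also give the bound $\|\nabla L(x^0)\|^2/\sigma^2$, in which $n$ does not appear. We know of no earlier statement of this bound.

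(iii) We prove strong duality [1, Lemma 2.1] by the classical penalty argument, without linear programming duality. The outer-loop result [1, Theorem 4.3] is false as printed, so we prove a corrected version and give counterexamples to the original. Neither result is used in (i).

Compared with [1], the KL stage disappears and the smoothness stage becomes a check of signs. A counting argument in the style of [4], [5] also avoids KL theory. To reach (3), however, it still needs a descent lemma and an estimate of the objective gap. Here (9) supplies both, and the gap is controlled by the very quantity being counted. Inequality (9) itself is only the algebraic form of the well-known convexity and smoothness of $u\mapsto u_+^2$.

### 1.3 Notation and Organization

Vector norms are Euclidean, $\|A\|_2$ is the spectral norm, $v_+$ is the componentwise positive part, and $\mathbf 1$ is the all-ones vector. We write $r(x)=Ax-b$ and call $x\in\mathcal X$ *feasible* if $r(x)\le0$.

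Section 2 treats duality and Section 3 recalls the method. The main proof is in Section 4.1, and the outer loop is analyzed in Section 4.2. Section 5 contains examples. Lemma 2.1 and Theorems 4.2 and 4.3 carry the same numbers as their counterparts in [1].

## 2 The AL Strong Duality

**Definition 2.1 (AL dual [1]).** For $\lambda\in\mathbb R^m_+$ and $\rho>0$, put

$$
L(x,\lambda,\rho)=c^\top x+\lambda^\top r(x)+\frac\rho2\|r(x)_+\|^2,\qquad d(\lambda,\rho)=\min_{x\in\mathcal X}L(x,\lambda,\rho). \tag{4}
$$

**Lemma 2.1 (Strong duality).** *We always have $d(\lambda,\rho)\le f^{\rm IP}$. For all sufficiently large $\rho$,*
$$\max_{\lambda\ge0}d(\lambda,\rho)=d(0,\rho)=f^{\rm IP}.$$

**Proof.** Evaluating $L$ at an optimal solution of (1) gives $d(\lambda,\rho)\le f^{\rm IP}$. If $x$ is feasible, then $L(x,0,\rho)=c^\top x\ge f^{\rm IP}$. For each of the finitely many infeasible $x\in\mathcal X$, we have $L(x,0,\rho)\to\infty$ as $\rho\to\infty$. Hence $d(0,\rho)\ge f^{\rm IP}$ for large $\rho$. ∎

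## 3 Augmented Lagrangian Method

Write $z=(\lambda,\rho)$ and $s(x)=\big(r(x),\tfrac12\|r(x)_+\|^2\big)$, so that $L(x,z)=c^\top x+\langle z,s(x)\rangle$. Given $\lambda^0\ge0$, $\rho^0>0$ and step lengths $\beta_k>0$, the outer iteration of [1] is

$$
x^{k+1}\in\arg\min_{x\in\mathcal X}L(x,z^k),\qquad z^{k+1}=\big(z^k+\alpha_k s(x^{k+1})\big)_+,\qquad \alpha_k=\frac{\beta_k}{\|s(x^{k+1})\|}. \tag{5}
$$

The index $k$ always refers to this loop, and $t$ refers to the inner loop described next.

### 3.1 A BCD Method for the Subproblem

Fix $(\lambda,\rho)$ and abbreviate $L(x)=L(x,\lambda,\rho)$. Let

$$
g(x)=c+A^\top\lambda+\rho A^\top r(x)_+,
$$

with blocks $g_j(x)$. This is the gradient of $L$, but we use only the formula.

One BCD iteration, or *sweep*, goes from $x^t$ to $x^{t+1}$ through the points

$$
x^t(j)=(x^{t+1}_1;\dots;x^{t+1}_{j-1};x^t_j;\dots;x^t_p),\qquad j=1,\dots,p+1.
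$$

The proximal linear update with step size $\tau>0$ is

$$
x_j^{t+1}\in\arg\min_{y\in\mathcal X_j}\Big\{\langle g_j(x^t(j)),\,y-x_j^t\rangle+\frac1{2\tau}\|y-x_j^t\|^2\Big\}. \tag{6}
$$

Ties may be broken arbitrarily. As in [1, Algorithm 1], the method stops at the first $T$ with $x^{T+1}=x^T$.

**Definition 3.1.** A point $x\in\mathcal X$ is *$\tau$-stationary* if

$$
x\in\arg\min_{y\in\mathcal X}\Big\{\langle g(x),y-x\rangle+\frac1{2\tau}\|y-x\|^2\Big\}. \tag{7}
$$

Since $\|y\|^2=\mathbf 1^\top y$ for binary $y$, condition (7) says that $x$ minimizes $\langle\tau g(x)+\frac12\mathbf 1-x,\,y\rangle$ over $y\in\mathcal X$. This is the form used in [1].

## 4 Convergence Analysis

### 4.1 Convergence of BCD

**Proposition 4.1.** *For all $x,h\in\mathbb R^n$,*

$$
0\le L(x+h)-L(x)-\langle g(x),h\rangle\le\frac\kappa2\|h\|^2. \tag{8}
$$

**Proof.** For real numbers $u$ and $w$,

$$
u_+^2+2u_+w\ \le\ (u+w)_+^2\ \le\ (u_++w)^2. \tag{9}
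$$

The left inequality is trivial if $u\le0$. If $u>0$, then $(u+w)_+^2\ge2u(u+w)_+-u^2\ge u^2+2uw$. The right inequality is trivial if $u+w\le0$, and otherwise $0<u+w\le u_++w$.

Take $u=r_i(x)$ and $w=(Ah)_i$, sum over $i$, and multiply by $\rho/2$. This places the middle expression of (8) between $0$ and $\frac\rho2\|Ah\|^2\le\frac\kappa2\|h\|^2$. ∎

**Theorem 4.2 (Main theorem).** *Let $\{x^t\}$ be generated by (6) from $x^0\in\mathcal X$. Suppose that $\sigma:=\frac1{2\tau}-\frac\kappa2>0$, and put $q=\|g(x^0)\|/\sigma$.*

*(i) For every $t$,*
$$\sigma\|x^{t+1}-x^t\|^2\le L(x^t)-L(x^{t+1}).$$

*(ii) At most $\min\{q\sqrt n,\,q^2\}$ bit changes occur in the entire sequence. The method stops at a $\tau$-stationary point $x^T$ with $T\le\min\{q\sqrt n,\,q^2\}$.*

*In particular, if $0<\tau<1/(2\kappa)$, then $L(x^t)$ is nonincreasing, (2) holds, and $T\le2C\sqrt n/\kappa$, which is smaller than (3).*

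**Proof.** (i) Put $h_j=x_j^{t+1}-x_j^t$. The choice $y=x_j^t$ has value $0$ in (6), so $\langle g_j(x^t(j)),h_j\rangle\le-\frac1{2\tau}\|h_j\|^2$. The upper bound in (8) now gives
$$L(x^t(j+1))\le L(x^t(j))-\sigma\|h_j\|^2 .$$
Summing over $j$ proves (i).

(ii) The squared distance between two binary vectors is the number of bits in which they differ. Thus $N=\sum_{t<\ell}\|x^{t+1}-x^t\|^2$ counts the bit changes in the first $\ell$ sweeps, and $\|x^\ell-x^0\|^2\le\min\{n,N\}$. By (i) and the lower bound in (8),

$$
\sigma N\ \le\ L(x^0)-L(x^\ell)\ \le\ \langle g(x^0),x^0-x^\ell\rangle\ \le\ \|g(x^0)\|\sqrt{\min\{n,N\}}. \tag{10}
$$

Hence $N\le\min\{q\sqrt n,q^2\}$ for every $\ell$. Each sweep before the stopping index changes a bit, so $T$ exists and obeys the same bound. Since $x^{T+1}=x^T$, we have $x^T(j)=x^T$ for all $j$. The $p$ conditions (6) then add up to (7).

Finally, $\tau<1/(2\kappa)$ gives $\sigma>\kappa/2$, and so $q\le2C/\kappa$. ∎

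**Remark.** (a) Like the proof in [1], part (i) uses $x^0\in\mathcal X$. From any other starting point, one sweep gives $x^1\in\mathcal X$. Then $T\le1+2C\sqrt n/\kappa$, which is still within (3).

(b) If the stopping test is omitted, the bound on bit changes shows that the sequence is eventually constant. Its final value is $\tau$-stationary by the same argument. When ties are broken by a fixed rule, the sequence is constant from index $T$ on. Example 5.1 shows what can happen otherwise.

### 4.2 Convergence of ALM

Following [1], we now suppose that the minimization in (5) is exact. Define

$$
S=\{z\in\mathbb R_+^m\times(0,\infty):d(z)=f^{\rm IP}\},\qquad \theta=\inf_{z\in S}\|z^0-z\|^2,\qquad M=\max_{x\in\mathcal X}\|s(x)\|.
$$

By Lemma 2.1, $S$ is nonempty and is the set of maximizers of $d$. If $s(x^{k+1})=0$, then $x^{k+1}$ is feasible and $d(z^k)=c^\top x^{k+1}\ge f^{\rm IP}$. The iteration then ends with $z^k\in S$, so we set this case aside.

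**Theorem 4.3.** *Let $\{z^k\}$ be generated by (5).*

*(i) If $\theta>0$ and $\beta_k=\sqrt{\theta/K}$ for $0\le k<K$, then*
$$f^{\rm IP}-\max_{0\le k<K}d(z^k)\le M\sqrt{\theta/K}.$$

*(ii) If $\{\beta_k\}$ is bounded, then $\{z^k\}$ converges. If also $\sum_k\beta_k=\infty$, then its limit lies in $S$.*

**Proof.** Taking positive parts does not increase the distance to a point $z\ge0$. Expanding the square therefore gives the usual subgradient estimate

$$
\|z^{k+1}-z\|^2\le\|z^k-z\|^2-2\alpha_k\big(L(x^{k+1},z)-d(z^k)\big)+\beta_k^2 . \tag{11}
$$

Note that $\alpha_k\ge\beta_k/M$.

(i) For $z\in S$ we have $L(x^{k+1},z)\ge f^{\rm IP}\ge d(z^k)$. Sum (11) over $k<K$ and take the infimum over $z\in S$. This gives
$$\frac{2\sqrt{\theta K}}{M}\Big(f^{\rm IP}-\max_{k<K}d(z^k)\Big)\le2\theta,$$
which is the claim.

(ii) Let $\beta_k\le\bar\beta$. Call step $k$ feasible or infeasible according to $x^{k+1}$. Choose $\hat z=(0,\hat\rho)$ with $\hat\rho$ so large that $L(x,\hat z)\ge f^{\rm IP}+\bar\beta M$ for every infeasible $x\in\mathcal X$.

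By (11), an infeasible step lowers $\|z^k-\hat z\|^2$ by at least $\bar\beta\beta_k$. A feasible step has $\rho^{k+1}=\rho^k$ and $0\le\lambda^{k+1}\le\lambda^k$, so it does not increase this quantity. Hence the sum of $\beta_k$ over the infeasible steps is finite.

Each coordinate of $z^k$ is nonnegative. It rises only at infeasible steps, and then by at most $\beta_k$. Its total rise is therefore finite, and so is its total fall. Thus $z^k$ converges to some $z^*=(\lambda^*,\rho^*)$ with $\rho^*\ge\rho^0>0$.

Now let $\sum_k\beta_k=\infty$. Since $\mathcal X$ is finite, some $x\in\mathcal X$ is chosen on a set $J$ of steps with $\sum_{k\in J}\beta_k=\infty$. This $x$ must be feasible. If $r_i(x)<0<\lambda_i^*$ for some $i$, then $\lambda_i^k$ falls by $\beta_k|r_i(x)|/\|s(x)\|$ at every large $k\in J$. That is impossible, because its total fall is finite. Hence $\langle\lambda^*,r(x)\rangle=0$.

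The function $d$ is a minimum of finitely many affine functions, so it is continuous. Passing to the limit along $J$ in $d(z^k)=L(x,z^k)$ gives $d(z^*)=c^\top x\ge f^{\rm IP}$. Thus $z^*\in S$. ∎

Part (i) is the textbook subgradient bound. To compare it with [1], let $\zeta=\max_{x\in\mathcal X}\|r(x)\|^4$, so that $M^2\le\sqrt\zeta+\zeta/4$. If $\zeta\ge1$, then $M\le\sqrt5\,\zeta/2$, and we recover the rate $\frac\zeta2\sqrt{5\theta/K}$ stated there. This covers integral $A$ and $b$, apart from the trivial case $\zeta=0$. Part (ii) does not need the condition $\sum_k\beta_k^2<\infty$ imposed in [1].

## 5 Examples

The following examples explain the form of our statements. In the first three, $n=m=1$ and $\mathcal X=\{0,1\}$.

**Example 5.1 (Ties).** Take $A=b=\rho=1$, $\lambda=0$, $c=-2$ and $\tau=1/4$. At $x=0$, both points of $\mathcal X$ minimize (6). A sequence that ignores the stopping test may stay at $0$ for any number of sweeps and then move to $1$. With arbitrary tie-breaking, a bound such as (3) must therefore refer to the stopping index or to the number of moves. Theorem 4.2 bounds both.

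**Example 5.2 (Step lengths and scaling).** Take $c=-1$, $A=1$, $b=1/2$ and $z^0=(0,7)$. Then
$$d(\lambda,\rho)=\min\{-\lambda/2,\ -1+\lambda/2+\rho/8\},\qquad S=\{0\}\times[8,\infty),$$
with $f^{\rm IP}=0$, $\theta=1$ and $\zeta=1/16$.

The steps $\beta_k=2^{-k-2}$ are bounded and square summable, as [1, Theorem 4.3] requires. Their total length is $1/2$, so the iterates cannot approach $S$.

The rate printed there also fails for this instance. For $K=1$ and $\beta_0=1$, the gaps at $z^0$ and $z^1$ are $1/8$ and $2/\sqrt{17}$. Both exceed $\frac\zeta2\sqrt{5\theta}=\sqrt5/32$.

**Example 5.3 (Indexing).** In [1, Theorem 4.3] the maximum runs over $1\le k\le K$, although $\theta$ is measured from $z^0$. Take $c=-3$, $A=2$, $b=1$, $z^0=(1,2)$ and $K=1$. Then $d(\lambda,\rho)=\min\{-\lambda,\,-3+\lambda+\rho/2\}$, $\theta=17$ and $\zeta=1$. The choice $x^1=1$ is allowed in (5), and it leaves a gap of $1+2\sqrt{17/5}>\sqrt{85}/2$ at $z^1$. This is why Theorem 4.3(i) counts the iterates from $z^0$.

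## 6 Conclusion

For binary iterates, the sum of squared steps is the number of bit changes. Inequality (9) bounds the decrease of the augmented Lagrangian from below by a multiple of this number, and from above by a multiple of its square root. This proves the BCD convergence theorem of [1] with a wider step-size range and a smaller iteration bound. As in [1], the conclusion for BCD is stationarity, while the outer-loop theorem requires global solutions of the subproblems.

## References

[1] R. Wang, C. Zhang, S. Pu, J. Gao, and Z. Wen, "A customized augmented Lagrangian method for block-structured integer programming," arXiv:2406.19605, 2024.

[2] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, vol. 146, pp. 459–494, 2014.

[3] E. Goles-Chacc, F. Fogelman-Soulié, and D. Pellegrin, "Decreasing energy functions as a tool for studying threshold networks," *Discrete Appl. Math.*, vol. 12, pp. 261–277, 1985.

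[4] G. Yuan, L. Shen, and W.-S. Zheng, "A hybrid method of combinatorial search and coordinate descent for discrete optimization," arXiv:1706.06493, 2017.

[5] Y. Yang, "On finite-step convergence of the non-greedy algorithm and proximal alternating minimization method with extrapolation for $L_1$-norm PCA," arXiv:2302.07712, 2023.

[6] H. Xiong, M. Yu, L. Liu, F. Zhu, F. Shen, and L. Shao, "Fast large-scale discrete optimization based on principal coordinate descent," arXiv:1909.07079, 2019.

[7] S. Li and S. Zhou, "Computing binary integer programming via a new exact penalty function," arXiv:2510.23209, 2025.

[8] P. L. Hammer and S. Rudeanu, *Boolean Methods in Operations Research and Related Areas*. Springer, 1968.

[9] N. L. Boland and A. C. Eberhard, "On the augmented Lagrangian dual for integer programming," *Math. Program.*, vol. 150, pp. 491–509, 2015.

[10] M. J. Feizollahi, S. Ahmed, and A. Sun, "Exact augmented Lagrangian duality for mixed integer linear programming," *Math. Program.*, vol. 161, pp. 365–387, 2017.

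[11] K. Sun, M. Sun, and W. Yin, "Decomposition methods for global solutions of mixed-integer linear programs," arXiv:2102.11980, 2021.

[12] A. Ruszczyński, *Nonlinear Optimization*. Princeton University Press, 2006.

[13] R. S. Burachik, A. N. Iusem, and J. G. Melo, "A primal dual modified subgradient algorithm with sharp Lagrangian," *J. Global Optim.*, vol. 46, pp. 347–361, 2010.
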